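# Where Gradient Variation Must Be Measured: A Sharp Threshold for Unconstrained Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $L$-smooth convex losses on $\mathbb R^d$, Zhao et al. (2026) bound the regret against $u$ by the gradient variation at the single point $u$, at an additive cost of $L\|u\|^2$. This cost disappears if the variation is measured on all of $\mathbb R^d$. We locate the transition at the ball with diameter $[0,u]$. If the variation $V$ is measured on any fixed enlargement of this ball, a fully adaptive algorithm has regret $\widetilde O(\|u\|\sqrt V+\|u\|^2+G^2+1)$ on $G$-Lipschitz losses, with no dependence on smoothness, dimension or horizon. Conversely, take any closed convex region that rotates and scales with $u$ and misses a point of the ball. In high dimension, every learner can be forced to pay $\Omega(\min\{L\|u\|^2,G\|u\|\sqrt T\})$, even with full information and losses that are identical on the region. A separate algorithm for the ball itself completes a minimax characterization, up to constants, for all such regions containing $u$.

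## 1 Introduction

In unconstrained online convex optimization, the learner plays $w_t\in\mathbb R^d$ in round $t\in[T]$ and then sees a loss $f_t$. Its regret against $u\in\mathbb R^d$ is
$$\mathrm{Reg}_T(u)\triangleq\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big).$$
Throughout, the losses are convex, differentiable and $G$-Lipschitz, and the whole function $f_t$ is revealed. Smoothness, meaning an $L$-Lipschitz gradient, is assumed only where stated.

### 1.1 Gradient Variation on a Set

For $S\subseteq\mathbb R^d$, define
$$\delta_t(S)\triangleq\sup_{w\in S}\|\nabla f_t(w)-\nabla f_{t-1}(w)\|,\qquad V_T(S)\triangleq\sum_{t=2}^T\delta_t(S)^2 .$$
On a domain $\mathcal W$ of diameter $D$, Chiang et al. (2012) obtain regret $O(D\sqrt{V_T(\mathcal W)}+LD^2+GD)$. Smoothness is necessary under gradient feedback (Yang et al., 2014), but it can be dropped if the learner takes an implicit step on the previous loss (Chen et al., 2024).

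Jacobsen and Cutkosky (2022, Theorem 5) give such an implicit method on $\mathbb R^d$. Their bound sums the variation at all the iterates. These can travel far beyond $\|u\|$, so the resulting problem-dependent quantity is $V_T(\mathbb R^d)$.

### 1.2 Comparator-Dependent Bounds

Zhao et al. (2026) observe that $V_T(\mathbb R^d)$ is easily linear in $T$. Building on Yan et al. (2024), they replace it by $V_T(\{u\})$ and pay $L\|u\|^2$. Gao et al. (2026) give a related bound in terms of gradient norms at $u$. Yu and Zhao (2026) need smoothness only on a bounded domain, and measure variation on that whole domain. Without smoothness, Sakaue (2026) obtains optimal small-loss bounds, which necessarily grow with the dimension.

The known variation bounds therefore lie at two extremes. One point suffices if we pay for smoothness, and the whole domain suffices if we do not.

> *On how much of the space must the gradients be stable for the smoothness term to disappear?*

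### 1.3 Our Contributions

The answer is the ball
$$P(u)\triangleq\{w:\|w\|^2\le\langle w,u\rangle\}=B\big(u/2,\|u\|/2\big),$$
called the *petal* of $u$ in convex geometry (Milman and Rotem, 2020). We write $P_\rho(u)\triangleq B\big(u/2,(\tfrac12+\rho)\|u\|\big)$ for its enlargement.

**Table 1.** Regret bounds on $\mathbb R^d$, where $V$ is the variation on the indicated set. Logarithms, constants depending on $\rho$ or the window, and additive terms free of $T$ and $L$ are omitted.

| Reference | Variation measured on | Regret | Must know |
|---|---|---|---|
| Jacobsen and Cutkosky (2022) | $\mathbb R^d$ | $\lVert u\rVert\sqrt V$ | $G$ |
| Zhao et al. (2026) | $\{u\}$ | $\lVert u\rVert\sqrt V+L\lVert u\rVert^2$ | nothing |
| **Theorem 2** | $P_\rho(u)$ | $\lVert u\rVert\sqrt V$ | nothing |
| **Theorem 3** | $P(u)$ | $\lVert u\rVert\sqrt{\sum_t\delta_t^2}$ | $G$, $\lVert u\rVert$, bounds $\delta_t\ge\delta_t(P(u))$ |
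| **Theorem 4** (lower bound) | any window not containing $P(u)$ | $\min\{L\lVert u\rVert^2,G\lVert u\rVert\sqrt T\}$ at $V=0$ | (all parameters known) |

**Fully adaptive regret without smoothness.** We give a black-box modification of optimistic learners after which only the rounds with $w_t\in P_\rho(u)$ contribute to the regret. This holds for all $u$ at once. With implicit steps, it replaces $V_T(\mathbb R^d)$ by $V_T(P_\rho(u))$.

**A sharp threshold.** Call a closed convex region that rotates and scales with $u$ a *window*. In high dimension, enlarging a window from $\{u\}$ leaves the order of the minimax regret unchanged until the window contains the petal. From that point on, the smoothness term is absent (Corollary 5).

**Fixed dimension.** The threshold is a high-dimensional effect. If the bound may depend on $d$, any ball around $u$ suffices (Proposition 6), although the point $u$ alone does not.

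**Notations.** $B(x,r)$ is the closed Euclidean ball, and $\Pi_K$ is the projection onto $K$. We set $\hat w=w/\|w\|$, $\hat 0=0$, $[x]_+=\max\{x,0\}$ and $f_0\equiv0$.

**Organization.** Section 2 develops the adaptive algorithm, and Section 3 establishes the threshold. Section 4 covers minimax rates and fixed dimension, and Section 5 lists open questions. The appendix contains the proofs.

## 2 Localized Gradient-Variation Bounds via Weight Decay

### 2.1 A Black-Box Localization Reduction

An optimistic learner receives a hint $h_t$ before seeing the gradient $g_t$, and its regret grows with the errors $e_t=\|g_t-h_t\|$. Suppose we feed it $g_t+\beta_t\hat w_t$ instead of $g_t$, which pulls it toward the origin. The regret on the true gradients then equals the regret on the modified ones plus
$$\sum_t\beta_t\langle\hat w_t,u-w_t\rangle .$$
The inner product is negative exactly when $w_t\notin P(u)$. We choose $\beta_t$ so that this negative term pays for the error of round $t$.

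Call a continuous function $\Gamma:[0,\infty)^2\to[0,\infty)$ a *rate* if it has two properties:

- $\Gamma(r,\cdot)$ is concave, non-decreasing and zero at $0$;
- $\Gamma(r,v')-\Gamma(r,v)$ is non-decreasing in $r$ whenever $v'\ge v$.

Given a rate $\Gamma$ and $\rho\in(0,1]$, put $E_t=\sum_{s\le t}e_s^2$ and $I_t(r)=\Gamma(r,E_t)-\Gamma(r,E_{t-1})$. Define
$$\beta_t=\min\Big\{e_t,\ \tfrac1\rho I_t\big(\|w_t\|/\rho\big)\Big\},\qquad \tilde g_t=g_t+\beta_t\hat w_t. \tag{1}$$
Then $\|\tilde g_t-h_t\|\le2e_t$, so the modification at most doubles each error.

**Theorem 1 (Localization Reduction).** *Let $w_t,g_t,h_t$ be arbitrary sequences, let $r=\|u\|$, and let $M>0$ satisfy $M\ge\max_te_t$. If $\sum_t\langle\tilde g_t,w_t-u\rangle\le A+r\,\Gamma(r,E_T)$, then*
$$\sum_{t=1}^T\langle g_t,w_t-u\rangle\le A+\frac{2r}\rho\,\Gamma\bigg(\frac{2r}\rho,\sum_{t:\,w_t\in P_\rho(u)}e_t^2\bigg)+r\sup_{v\ge0}\Big\{\Gamma(r,v)-\frac{\rho v}M\Big\}.$$

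Corrections proportional to a squared error are an established tool (Steinhardt and Liang, 2014; Chen et al., 2021). The closest is the penalty $2\eta\|g_t\|^2\|w\|$, which Jacobsen and Cutkosky (2022) use for stability and dynamic regret. Yu and Zhao (2026) also correct gradients in a black-box way, to cancel movement terms. Here the correction removes from the bound a set of rounds that depends on the comparator.

### 2.2 Fully Adaptive Regret without Smoothness

We apply the reduction to the virtual-clipping learner of Zhao et al. (2026), whose regularizers $\Psi_t$ are recalled in Appendix A.2. The hints are implicit, as in Jacobsen and Cutkosky (2022). The rate is
$$\Gamma(r,v)=36\sqrt{v\log(3+9r/\epsilon)}+36\sqrt{v\log(1+v/\gamma^2)}. \tag{2}$$

> **Algorithm 1: Implicit optimism with weight decay**
>
> **Input:** $\epsilon>0$, $\gamma>0$, $\rho\in(0,1]$. For $t=1,2,\dots$:
> 1. Form $\Psi_t$ from $(\tilde g_s-h_s)_{s<t}$.
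> 2. Play $w_t=\arg\min_w\ f_{t-1}(w)+\langle\sum_{s<t}\tilde g_s,w\rangle+\Psi_t(w)$.
> 3. Set $h_t=\nabla f_{t-1}(w_t)$ and $g_t=\nabla f_t(w_t)$. Compute $\tilde g_t$ by (1) and (2).

**Theorem 2 (Fully Adaptive Localized Regret).** *For every $T$ and every $u\in\mathbb R^d$, with $V=V_T(P_\rho(u))$ and $M=\gamma+2G$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T(u)\le O\Big(\frac{\|u\|}\rho\big(\sqrt{V\Lambda_*}+M\Lambda_*\big)+\frac\gamma\epsilon\|u\|^2+\frac\epsilon\gamma M^2\Big),$$
*where $\Lambda_*=\log\big(3+\frac{\|u\|}{\rho\epsilon}\big)+\log\big(1+\frac{V+M^2}{\rho^2\gamma^2}\big)$. If $G$ is known, taking $\gamma=4G$ and dropping the quadratic part of $\Psi_t$ replaces the last two terms by $\epsilon G$.*

The horizon does not appear, even inside the logarithm. Each round solves one convex problem involving only the previous loss.

For example, let the losses alternate between $\phi$ and $\phi+b$. Here $\nabla\phi$ is not Lipschitz, and $b\ge0$ is a nonzero convex function that vanishes on $P_\rho(u)$. Then $L=\infty$ and $V_T(\mathbb R^d)=\Theta(T)$, while Theorem 2 gives regret bounded independently of $T$. When $L$ is small, the bound of Zhao et al. (2026) can still be better, and it needs only gradient feedback.

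## 3 The Petal Is the Exact Threshold

### 3.1 An Upper Bound via a Growing Regularizer

Weight decay gains nothing on the boundary of $P(u)$, so the case $\rho=0$ needs another mechanism. We treat it in the minimax setting, where the learner knows $G$, $R=\|u\|$ and drift bounds $\delta_2,\dots,\delta_T\in[0,2G]$.

Replacing $f_t$ by $f_t(R\,\cdot)/R$, assume $R=1$, and set $\delta_1=G$. Let $A_t$ be the set of unit vectors $v$ with $\delta_s(P(v))\le\delta_s$ for all $1\le s\le t$. Define
$$U_t=\operatorname{conv}A_t,\qquad Q_t(x)=\operatorname{dist}(2x,U_t)^2 .$$
A point $w\in U_{t-1}$ can suffer an unexpectedly large loss only if it lies outside every surviving petal. In that case $Q_t(w)-Q_{t-1}(w)$ is at least twice the distance from $w$ to the nearest surviving petal. The growth of $Q_t$ therefore pays for the surprise, while $Q_t(u)\le1$ throughout.

> **Algorithm 2: Following the leader over surviving petals**
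>
> Let $\bar V=\sum_{t=1}^T\delta_t^2$ and $F_t=\sum_{s\le t}f_s+4G\,Q_t+(16G+\sqrt{\bar V})\|\cdot\|^2$.
>
> In round $t$, play $w_t=\arg\min_{w\in U_{t-1}}\ F_{t-1}(w)+f_{t-1}(w)$.

**Theorem 3.** *If $\|u\|=R$ and $\delta_t(P(u))\le\delta_t$ for $t=2,\dots,T$, then Algorithm 2 satisfies*
$$\mathrm{Reg}_T(u)\le2R\sqrt{\textstyle\sum_{t=2}^T\delta_t^2}+22\,GR .$$

We make no efficiency claim for Algorithm 2.

### 3.2 A Lower Bound for Every Window That Misses the Petal

A *window* is specified by a closed convex set $\Sigma\subseteq\mathbb R^2$ that is symmetric about the first axis. It assigns to each $u\ne0$, in any dimension, the set
$$S(u)=\Big\{w:\ \big(\langle w,\hat u\rangle,\ \|w-\langle w,\hat u\rangle\hat u\|\big)\in\|u\|\,\Sigma\Big\}.$$
The window *contains the petal* if $\Sigma\supseteq\{(x,y):x^2+y^2\le x\}$. For instance, $B(u,\theta\|u\|)$ does so exactly when $\theta\ge1$. The $\theta\|u\|$-neighborhood of the segment $[0,u]$ does so exactly when $\theta\ge\frac12$.

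**Theorem 4.** *Let $S$ be a window that does not contain the petal. There are constants $c_S,C_S>0$ with the following property. For all $G,R>0$, $L\in(0,\infty]$, $T\ge1$, $d\ge C_S$, and every possibly randomized learner, there are fixed $G$-Lipschitz, $L$-smooth convex losses and a point $u$ with $\|u\|=R$ such that:*

1. *all the losses coincide on a neighborhood of $S(u)$, so $V_T(S(u))=0$;*
2. *$u$ is a global minimizer of every loss;*
3. $\mathbb E\,\mathrm{Reg}_T(u)\ge c_S\min\big\{LR^2,\ GR\sqrt{\min\{T,d\}}\big\}$.

For $S(u)=\{u\}$, this is the familiar lower bound for losses with a common minimizer, which reveals one coordinate of $u$ per round. The new task is to hide those revelations from a large window. We place exponentially many candidate comparators at the vertices of a nearly regular polytope. Its center lies near the boundary of each candidate's petal, at a place the window misses. The distance to the polytope then masks each revealing loss on all of $S(u)$.

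## 4 Consequences and Extensions

### 4.1 Minimax Regret for Every Window

Let $\mathcal R_S$ be the minimax expected regret over all instances $(u,f_{1:T})$ with $\|u\|=R$, $G$-Lipschitz and $L$-smooth losses, and $\delta_t(S(u))\le\delta$ for $t\ge2$.

**Corollary 5.** *Let $S$ be a window with $u\in S(u)$. Let $0\le\delta\le G$ and $G/R\le L\le\infty$.*

- *If $S$ contains the petal, then $\mathcal R_S=\Theta\big(R\delta\sqrt T+GR\big)$ in every dimension.*
- *Otherwise, $\mathcal R_S=\Theta_S\big(R\delta\sqrt T+\min\{LR^2,GR\sqrt T\}\big)$ for $d\ge\max\{T,C_S\}$.*

Thus the term $L\|u\|^2$ of Zhao et al. (2026) does not come from gradient feedback, and it persists on windows much larger than a point.

### 4.2 Fixed Dimension

**Proposition 6.** *Given $G$, $R$, $T$, $\rho\in(0,1]$ and $0<\eta\le\rho/(16GR)$, there is a learner such that, for all $\|u\|\le R$,*
$$\mathrm{Reg}_T(u)\le\frac{d\log(3T/\rho)}\eta+8\eta R^2\Big(G^2+V_T\big(B(u,3\rho R)\big)\Big)+GR .$$

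Tuning $\eta$ to a bound $V$ on this variation gives regret $\widetilde O(R\sqrt{dV}+GRd/\rho)$.

Some neighborhood of $u$ is needed even when $d=1$. Take independent uniform signs $\xi_t$, and let $f_t(0)=0$. Let $f_t'$ equal $\xi_t$ for $|w|\le1-1/T$, equal $\operatorname{sign}(w)$ for $|w|\ge1$, and be affine in between. Then $V_T(\{1\})=V_T(\{-1\})=0$, while $f_t(w)\ge\xi_tw$ and $f_t(\pm1)\le\pm\xi_t+1/T$. By Khintchine's inequality, the expected regret against the better of $\pm1$ is at least $\sqrt{T/2}-1$.

## 5 Conclusion

The ball with diameter $[0,u]$ is the smallest window on which stable gradients give dimension-free regret without a smoothness term. Two questions remain open. Our fully adaptive bound needs a margin $\rho>0$, and we do not know whether the factor $1/\rho$ can be removed when the drift bounds are unknown. In fixed dimension, the additive term for small balls around $u$ lies between $\sqrt d$ and $d$, up to logarithms and factors depending on $\rho$.

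## References

- L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. COLT, 2021.
- S. Chen, Y.-J. Zhang, W.-W. Tu, P. Zhao, L. Zhang. Optimistic online mirror descent for bridging stochastic and adversarial online convex optimization. JMLR, 2024.
- C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, S. Zhu. Online optimization with gradual variations. COLT, 2012.
- W. Gao, C. He, M. Udell. Small gradient norm regret for online convex optimization. Preprint, 2026.
- A. Jacobsen, A. Cutkosky. Parameter-free mirror descent. COLT, 2022.
- V. Milman, L. Rotem. Novel view on classical convexity theory. J. Math. Phys. Anal. Geom. 16(3), 2020.
- S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
- J. Steinhardt, P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. ICML, 2014.
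- C.-Y. Wei, Y.-T. Hong, C.-J. Lu. Tracking the best expert in non-stationary stochastic environments. NeurIPS, 2016.
- Y.-H. Yan, P. Zhao, Z.-H. Zhou. A simple and optimal approach for universal online learning with gradient variations. NeurIPS, 2024.
- T. Yang, M. Mahdavi, R. Jin, S. Zhu. Regret bounded by gradual variation for online convex optimization. Machine Learning, 2014.
- H. Yu, P. Zhao. A simple and unified method for gradient-variation regret. arXiv:2610.26473, 2026.
- Y. Zhao, A. Jacobsen, N. Cesa-Bianchi, P. Zhao. Gradient-variation regret bounds for unconstrained online learning. COLT, 2026. arXiv:2604.11151.

## Appendix A. Proofs for Section 2

### A.1 Proof of Theorem 1

By (1) and the hypothesis,
$$\sum_t\langle g_t,w_t-u\rangle\le A+\sum_t\zeta_t,\qquad \zeta_t\triangleq rI_t(r)+\beta_t\langle\hat w_t,u-w_t\rangle .$$

*Rounds with $w_t\in P_\rho(u)$.* Here $\|w_t\|\le2r$ and $\langle\hat w_t,u-w_t\rangle\le r$. Since $I_t$ is non-decreasing, $\zeta_t\le\frac{2r}\rho I_t(2r/\rho)$.

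By concavity, these increments can only grow if the other rounds are deleted from the sums $E_t$. After the deletion they telescope to the second term of the claimed bound.

*Rounds with $w_t\notin P_\rho(u)$.* Here $\operatorname{dist}(w_t,P(u))>\rho r$. Both $0$ and $[\langle\hat w_t,u\rangle]_+\hat w_t$ lie in $P(u)$, and $\|w_t\|>[\langle\hat w_t,u\rangle]_+$ because $w_t\notin P(u)$. Hence
$$\|w_t\|>\rho r\qquad\text{and}\qquad\langle\hat w_t,w_t-u\rangle\ge\|w_t\|-[\langle\hat w_t,u\rangle]_+>\rho r .$$
The first inequality gives $\rho\beta_t\ge\min\{\rho e_t,I_t(r)\}$. The second, together with $e_t\le M$, then gives
$$\zeta_t\le r\big[I_t(r)-\rho e_t\big]_+\le r\big[H(E_t)-H(E_{t-1})\big]_+,\qquad H(v)\triangleq\Gamma(r,v)-\rho v/M .$$
The function $H$ is concave with $H(0)=0$, so its positive increments along $E_0\le E_1\le\cdots$ sum to at most $\sup H$. ∎

### A.2 Proof of Theorem 2

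We first recall the base learner. Let $\Delta_s=\tilde g_s-h_s$, $m_t=\max\{\gamma,\max_{s<t}\|\Delta_s\|\}$ and $z_s=\min\{\|\Delta_s\|,m_s\}$. Let $B_t=4+\sum_{s<t}z_s^2/m_s^2$ and $\alpha_t=\epsilon/(\sqrt{B_t}\log^2B_t)$. The regularizer is
$$\Psi_t(w)=3\int_0^{\|w\|}\min_{0<\eta\le1/m_t}\Big[\frac{\log(1+x/\alpha_t)}\eta+\eta\Big(4m_t^2+\sum_{s<t}z_s^2\Big)\Big]dx+\frac\gamma{2\epsilon}\|w\|^2 .$$

**Lemma 7** (Zhao et al., 2026, the explicit bound in the proof of their Theorem 3). *For arbitrary sequences $\tilde g_t,h_t$ with $h_1=0$, the points $w_t=\arg\min_w\langle h_t+\sum_{s<t}\tilde g_s,w\rangle+\Psi_t(w)$ satisfy, with $r=\|u\|$,*
$$\sum_t\langle\tilde g_t,w_t-u\rangle\le6r\max\Big\{\sqrt{(4m^2+\tilde E)\ell},\ m\ell\Big\}+8\epsilon m+\frac{\gamma r^2}{2\epsilon}+\frac{\epsilon m^2}{2\gamma}.$$
*Here $m=m_{T+1}$, $\tilde E=\sum_t\|\Delta_t\|^2$ and $\ell=\log(1+r/\alpha_{T+1})$. If all $\|\Delta_t\|\le\gamma$, the quadratic part of $\Psi_t$ and the last two terms can be dropped (their Appendix A.3, following Jacobsen and Cutkosky, 2022).*

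The optimality condition for step 2 of Algorithm 1 is $0\in h_t+\sum_{s<t}\tilde g_s+\partial\Psi_t(w_t)$. So Lemma 7 applies, with $m\le2M$ and $\tilde E\le4E_T$.

**The rate.** Put $\Lambda(r,v)=\log(3+9r/\epsilon)+\log(1+v/\gamma^2)\ge1$. The function (2) is a rate, because a geometric mean of non-negative concave functions is concave. It satisfies
$$36\sqrt{v\Lambda(r,v)}\le\Gamma(r,v)\le51\sqrt{v\Lambda(r,v)} .$$
For every $K>0$, the inequalities $1+v/\gamma^2\le(1+K^2/\gamma^2)(1+v/K^2)$ and $\log(1+x^2)\le x$ give
$$\Lambda(r,v)\le\Lambda(r,K^2)+\sqrt v/K. \tag{3}$$

**The hypothesis of Theorem 1.** We have $B_{T+1}\le4(1+E_T/\gamma^2)$, and $\log^2B\le\frac94\sqrt B$ for $B\ge1$. Hence $\ell\le\Lambda(r,E_T)$. By (3) with $K=M$, the first term in Lemma 7 is at most
$$12r\sqrt{E_T\Lambda(r,E_T)}+24rM\Lambda(r,E_T)\le r\,\Gamma(r,E_T)+24rM\Lambda(r,M^2).$$
So the hypothesis holds with
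$$A=24rM\Lambda(r,M^2)+16\epsilon M+\frac{\gamma r^2}{2\epsilon}+\frac{2\epsilon M^2}\gamma .$$

**The remaining terms.** Since $e_t=\|\nabla f_t(w_t)-\nabla f_{t-1}(w_t)\|$, we have $e_t\le M$ and
$$\sum_{t:\,w_t\in P_\rho(u)}e_t^2\le G^2+V .$$
Let $K=M/\rho$ and $C=51^2/2$. By the AM–GM inequality and (3),
$$\Gamma(r,v)-\frac vK\le CK\Lambda(r,v)-\frac v{2K}\le CK\Lambda(r,K^2)+C\sqrt v-\frac v{2K}\le CK\Lambda(r,K^2)+\frac{C^2K}2 .$$
Substituting into Theorem 1, and using $\mathrm{Reg}_T(u)\le\sum_t\langle g_t,w_t-u\rangle$ and $M\ge\gamma$, proves the first claim. If $\gamma=4G$, then $\|\Delta_t\|\le2e_t\le\gamma$, and the last sentence of Lemma 7 gives the second. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 3

Let $R=1$, $\psi_t=f_t-f_{t-1}$ and $N_t=Q_t-Q_{t-1}$. Differentiable convex functions have continuous gradients, so the sets $A_t$ and $U_t$ are compact. They decrease with $t$ and contain $u$. In particular, $N_t\ge0$ on all of $\mathbb R^d$.

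**Lemma 8.** *For $w\in U_{t-1}$, $x\in U_t$ and $s=\|w-x\|$,*
$$\psi_t(w)-\psi_t(x)\le2\delta_ts+4G\,N_t(x)+16Gs^2 .$$

*Proof. Step 1: $w$ is close to a surviving petal.* Let $y=\Pi_{U_t}(2w)$. Since $w\in U_{t-1}$, we have $Q_{t-1}(w)\le\|w\|^2$. Therefore
$$N_t(w)\ge\|2w-y\|^2-\|w\|^2\ge2\langle w,w-y\rangle .$$
As $y\in\operatorname{conv}A_t$, some $v\in A_t$ has $\langle w,w-v\rangle\le N_t(w)/2$. Let $D=\operatorname{dist}(w,P(v))$. If $D>0$, then $\langle w,w-v\rangle=(D+\frac12)^2-\frac14\ge D$. In all cases $D\le N_t(w)/2$.

*Step 2: a path from $w$ to $x$.* By definition, $\|\nabla\psi_t\|\le\delta_t$ on $\mathcal F=\bigcup_{v'\in A_t}P(v')$. Every $z\in U_t$ lies in $\mathcal F$, because some $v'\in A_t$ has $\langle z,v'\rangle\ge\langle z,z\rangle$. Petals are convex and contain $0$, so $\operatorname{conv}(U_t\cup\{0\})\subseteq\mathcal F$.

Let $w'$ and $x'$ be the projections of $w$ and $x$ onto $P(v)$. The path $w\to w'\to x'\to x$ has three segments.

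- The first has length $D$, and $\psi_t$ is $2G$-Lipschitz on it.
- The second has length at most $s$ and lies in $P(v)\subseteq\mathcal F$.
- The third has length at most $s+D$ and lies in $[x,v/2]\subseteq\operatorname{conv}(U_t\cup\{0\})\subseteq\mathcal F$.

Since $\delta_t\le2G$,
$$\psi_t(w)-\psi_t(x)\le2\delta_ts+4GD\le2\delta_ts+2G\,N_t(w).$$

*Step 3: from $N_t(w)$ to $N_t(x)$.* The function $Q_t$ is $8$-smooth, $Q_{t-1}$ is convex, and $N_t\ge0$. Taking second differences at $x$ gives
$$N_t(w)\le N_t(w)+N_t(2x-w)\le2N_t(x)+8s^2 .$$
Combining this with Step 2 proves the lemma. ∎

Let $x_t$ minimize $F_t$ over $U_t$, with value $\Phi_t$, and let $s_t=\|w_t-x_t\|$. We have
$$F_t=(F_{t-1}+f_{t-1})+\psi_t+4G\,N_t .$$
The point $w_t$ minimizes the strongly convex function $F_{t-1}+f_{t-1}$ over $U_{t-1}$, and $x_t\in U_{t-1}$. Using this and then Lemma 8,
$$\begin{aligned}\Phi_t&\ge F_{t-1}(w_t)+f_{t-1}(w_t)+(16G+\sqrt{\bar V})s_t^2+\psi_t(x_t)+4G\,N_t(x_t)\\&\ge\Phi_{t-1}+f_t(w_t)+\sqrt{\bar V}s_t^2-2\delta_ts_t\\&\ge\Phi_{t-1}+f_t(w_t)-\delta_t^2/\sqrt{\bar V}.\end{aligned}$$
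Now $\Phi_0=0$. Since $Q_T(u)\le1$, we also have $\Phi_T\le F_T(u)\le\sum_tf_t(u)+20G+\sqrt{\bar V}$. Summing over $t$ gives $\mathrm{Reg}_T(u)\le20G+2\sqrt{\bar V}$, and $\delta_1=G$ yields the claim. ∎

### B.2 Proof of Theorem 4

We build $1$-Lipschitz losses with a unit comparator and rescale at the end.

**A region the window misses.** The disc $\{x^2+y^2\le x\}$ is the closed convex hull of its boundary points with $0<x<1$. Since $\Sigma$ is closed, convex and symmetric, there is $c\in(0,1)$ with $(c,y_0)\notin\Sigma$, where $y_0=\sqrt{c-c^2}$. We claim that for some $\tau\in(0,1)$ and every unit vector $u$,
$$|\langle w,u\rangle-c|\le\tau\ \text{ and }\ \|w\|\ge\sqrt c-\tau\quad\Longrightarrow\quad w\notin S(u). \tag{4}$$
Otherwise there are points $(x_k,y_k)\in\Sigma$ with $y_k\ge0$, $x_k\to c$ and $\liminf y_k\ge y_0$. By symmetry and convexity, $(x_k,\min\{y_k,y_0\})\in\Sigma$. These points converge to $(c,y_0)$, a contradiction.

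**The candidates.** Fix an integer $q\ge\max\{7/\tau,1/(1-c)\}$, and let $1\le n\le T$. For $m=\lceil4nq^2\log q\rceil$, there are unit vectors $v_\sigma\in\mathbb R^m$, indexed by $\sigma\in[q]^n$, with $|\langle v_\sigma,v_{\sigma'}\rangle|\le1/q$ whenever $\sigma\ne\sigma'$. Indeed, for normalized random sign vectors, Hoeffding's inequality shows that each of the fewer than $q^{2n}/2$ pairs fails with probability at most $2\exp(-m/(2q^2))$.

Take further orthonormal vectors $\mathbf e_0$ and $\mathbf e_{t,j}$, for $t\in[n]$ and $j\in[q]$, orthogonal to $\mathbb R^m$. The total dimension is at most $C_Sn$, for a constant $C_S\geq1$ depending only on $q$. We choose $n=\min\{T,\lfloor d/C_S\rfloor\}$. With $a=1/\sqrt{qn}$, define the unit vectors
$$u_\sigma=\sqrt c\,\mathbf e_0+a\sum_{t=1}^n\mathbf e_{t,\sigma_t}+\sqrt{1-c-1/q}\;v_\sigma ,$$
and let $K$ be their convex hull. For $\sigma'\ne\sigma$ we have $|\langle u_{\sigma'},u_\sigma\rangle-c|\le2/q$. Hence every $x=\sum_{\sigma'}p_{\sigma'}u_{\sigma'}\in K$ satisfies
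$$\|x\|\ge\sqrt c,\qquad\langle x,\mathbf e_{t,j}\rangle=a\sum_{\sigma':\,\sigma'_t=j}p_{\sigma'},\qquad|\langle x,u_\sigma\rangle-c|\le\frac2q+p_\sigma. \tag{5}$$

**The losses.** Draw $\sigma$ uniformly and put $u=u_\sigma$. Define
$$\phi(w)=\operatorname{dist}(w,K),\qquad\chi_t(w)=\frac aq-\frac12\langle\mathbf e_{t,\sigma_t},w\rangle .$$
Let $\ell_t=\max\{\phi,\chi_t\}$ for $t\le n$, and $\ell_t=\phi$ for $t>n$. With $\mu=a/(3q)$, let $f_t$ be the Moreau envelope
$$f_t(w)=\min_y\Big\{\ell_t(y)+\frac{\|w-y\|^2}{2\mu}\Big\}.$$
Since $\ell_t$ is convex and $1$-Lipschitz, $f_t$ is convex, $1$-Lipschitz and $(1/\mu)$-smooth. Moreover $\ell_t-\mu/2\le f_t\le\ell_t$, and the minimizing $y$ lies in $B(w,\mu)$.

We have $f_t\ge0$. Also $f_t(u)=0$, because $u\in K$ and $\chi_t(u)=a/q-a/2\le0$. This proves item 2.

**The losses agree near $S(u)$.** Suppose $\ell_t(y)\ne\phi(y)$, and let $x=\Pi_K(y)=\sum_{\sigma'}p_{\sigma'}u_{\sigma'}$. Then $\phi(y)<\chi_t(y)\le\chi_t(x)+\phi(y)/2$, so
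$$0\le\|y-x\|<2\chi_t(x)\le2a/q .$$
By (5), $\chi_t(x)>0$ forces $p_\sigma<2/q$, and hence $|\langle x,u\rangle-c|\le4/q$.

Any $w\in B(y,2\mu)$ is within $3/q$ of $x$. It therefore satisfies $|\langle w,u\rangle-c|\le7/q$ and $\|w\|\ge\sqrt c-3/q$, so $w\notin S(u)$ by (4). Thus $\ell_t=\phi$ at all points within $2\mu$ of $S(u)$. It follows that every $f_t$ equals the Moreau envelope of $\phi$ at all points within $\mu$ of $S(u)$. This proves item 1.

**The regret.** For $t\le n$ and any $w$,
$$\ell_t(w)\ge\tfrac13\phi(w)+\tfrac23\chi_t(w)\ge\tfrac23\chi_t(\Pi_Kw).$$
The earlier losses depend only on $\sigma_1,\dots,\sigma_{t-1}$, so $w_t$ is independent of $\sigma_t$. By (5), $\sum_j\langle x,\mathbf e_{t,j}\rangle=a$ on $K$, which gives $\mathbb E\,\chi_t(\Pi_Kw_t)=a/(2q)$. Therefore
$$\mathbb Ef_t(w_t)\ge\frac a{3q}-\frac\mu2=\frac\mu2 .$$
Later rounds contribute non-negative regret. So for some fixed $\sigma$, the expected regret is at least $n\mu/2$.

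**Rescaling.** Write $\mu=\kappa/\sqrt n$ with $\kappa=1/(3q^{3/2})$, and let $\lambda=\min\{G,LR\mu\}$. The losses $\lambda Rf_t(\cdot/R)$ are $G$-Lipschitz and $L$-smooth. With comparator $Ru$, they satisfy items 1 and 2 and force expected regret at least
$$\tfrac12\lambda Rn\mu=\tfrac12\min\{\kappa GR\sqrt n,\ \kappa^2LR^2\}.$$
Since $n\ge\min\{T,d\}/(2C_S)$, item 3 follows. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Corollary 5

*Upper bounds.* The first case follows from Theorem 3.

For the second case, optimistic gradient descent on $B(0,R)$ with adaptive steps has linearized regret $O(R\sqrt{\sum_t\|g_t-h_t\|^2})$. With $h_t=g_{t-1}$, Theorem 1 of Zhao et al. (2026) converts this into $O(R\sqrt{G^2+V_T(\{u\})}+LR^2)$. This is $O(R\delta\sqrt T+LR^2)$, since $u\in S(u)$ and $G\le LR$. Ordinary gradient descent gives $O(GR\sqrt T)$, and the learner runs whichever method has the smaller bound.

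*Lower bounds.* Fix a unit vector $\mathbf e$. Take $f_t(w)=\frac\delta2\xi_t\langle\mathbf e,w\rangle$ with independent uniform signs $\xi_t$, and let $u$ be the better of $\pm R\mathbf e$. Khintchine's inequality gives $\mathcal R_S\ge R\delta\sqrt{T/8}$.

Next draw $u=\pm R\mathbf e$ uniformly, and let every loss be $G\sqrt{R^2+\|w-u\|^2}$. This function is $G$-Lipschitz, $(G/R)$-smooth and minimized at $u$. Its average over $u$ is convex and even, so it is minimized at $0$. The first round therefore gives $\mathcal R_S\ge(\sqrt2-1)GR$.

In the second case, Theorem 4 supplies the remaining term. ∎

### C.2 Proof of Proposition 6

We use optimistic second-order weights with a fixed-point prediction, as in Wei et al. (2016). The hint is a difference quotient of the previous loss near each expert.

Let $\mathcal N\subseteq B(0,R)$ be a $(\rho R/T)$-net with $|\mathcal N|\le(3T/\rho)^d$. For $v\in\mathcal N$, put $z_t(v)=v+\rho(w_t-v)$. Suppressing the argument $v$, define
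$$a_t=f_t(w_t)-f_t(v),\qquad b_t=\frac{f_t(z_t)-f_t(v)}\rho,\qquad m_t=\frac{f_{t-1}(z_t)-f_{t-1}(v)}\rho .$$
Start from $W_0=1$ and update $W_t=W_{t-1}\exp\big(\eta a_t-2\eta^2(b_t-m_t)^2\big)$. Play a point $w_t\in B(0,R)$ that equals the mean of the distribution $p_t\propto W_{t-1}\exp(\eta m_t)$ on $\mathcal N$. Such a point exists by Brouwer's theorem.

The numbers $a_t,b_t,m_t$ lie in $[-2GR,2GR]$, and $b_t\le a_t$ by convexity. Put $x=\eta(a_t-m_t)$ and $y=2\eta^2(a_t-b_t)^2$. The bound on $\eta$ gives $|x|\le\frac14$, $y\le\frac18$ and $2y\le\eta\rho(a_t-b_t)$. Since $x^2\le y+2\eta^2(b_t-m_t)^2$,
$$\frac{W_t}{W_{t-1}\exp(\eta m_t)}\le\exp(x-x^2)\exp(y)\le1+x+2y\le1-\eta m_t+\eta\big[a_t+\rho(a_t-b_t)\big].$$
The bracket equals
$$\rho\big(f_t(w_t)-f_t(v)\big)+\big(f_t(w_t)-f_t(z_t)\big).$$
Both $v$ and $z_t$ have mean $w_t$ under $p_t$, so the bracket has non-positive mean by Jensen's inequality. Therefore
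$$\sum_vW_t\le\sum_vW_{t-1}\exp(\eta m_t)(1-\eta m_t)\le\sum_vW_{t-1}.$$
It follows that $W_T(v)\le|\mathcal N|$ for every $v$, that is,
$$\mathrm{Reg}_T(v)\le\frac{\log|\mathcal N|}\eta+2\eta\sum_t(b_t-m_t)^2 .$$
Choose $v$ within $\rho R/T$ of $u$, which changes the regret by at most $GR$. The segment $[v,z_t]$ lies in $B(u,3\rho R)$. Hence $|b_t-m_t|\le2R\,\delta_t(B(u,3\rho R))$ for $t\ge2$, and $|b_1-m_1|\le2GR$. Substituting proves the claim. ∎
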